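# Robust Identification of Long-Run Effects and the Integrated Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated covariance of a linear time series can identify long-run causal effects, for instance by means of instrumental processes. It ignores time order and non-Gaussianity, which identify much more when the model is exact. We determine how much of this survives a small perturbation. For any causal graph, including graphs with cycles and hidden processes, we allow a relative error $\delta$ in the spectral density at every frequency and leave the lag order unrestricted. The identified set of long-run parameters is then a union of connected components of the set identified by the integrated covariance. Generically, an effect that the integrated covariance does not determine up to finitely many values therefore remains unidentified as $\delta\to0$. Non-Gaussian noise does not help if the perturbation may depend on the signal. For fully observed series we find the sharp dependence on the lag order. In a fully observed Gaussian autoregression with unknown graph and irreducible integrated covariance, arbitrarily small independent measurement errors cause the same loss of identification. In contrast, fully observed linear Hawkes processes are robustly identified.

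## 1 Introduction

In a fully observed vector autoregression (VAR), time order identifies every coefficient (Granger, 1969). When some processes are hidden, identification may come from non-Gaussian noise (Geiger et al., 2015), from the lag structure (Hochsprung et al., 2025), from the spectral density at each frequency (Reiter et al., 2024), or from the dynamics of an instrument (Thams et al., 2024; Pennig et al., 2026).

Mogensen (2022, 2023) instead sums the covariances over all lags. The resulting *integrated covariance* is parametrized like the covariance of a static structural equation model. The coefficients of that model are the long-run effects, and static tools such as instrumental variables can identify them. This raises the question of what is lost by summing out time. If the model is exact, a great deal is lost. Even the direction of the effect between two unconfounded processes disappears.

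We show that almost nothing *robust* is lost. Suppose that the lag order is unrestricted and that an unmodelled process may account for an arbitrarily small share of the variance at each frequency. Then time order can exclude whole connected components of the static solution set, but it cannot exclude part of a component (Theorem 6). A generic rank condition decides whether an effect stays confined to a finite set (Theorem 7). The negative conclusion extends to every noise distribution when the perturbation may depend on the signal (Theorem 9). For long-run effects, static identification arguments are thus necessary, up to a finite ambiguity.

Long-run quantities are known to be hard to estimate without restrictions on the lags (Sims, 1972; Faust and Leeper, 1997; Pötscher, 2002). Those results exploit perturbations that change the spectral density substantially near frequency zero. Our perturbations are uniformly small, and they do little harm to the integrated covariance or to instrumental process methods. Montiel Olea et al. (2024) study how local misspecification affects VAR confidence intervals. Anderson et al. (2019) prove that small measurement errors distort Granger causality only slightly, and we show that this does not carry over to sums over all lags.

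Our results rest on the discontinuity of spectral factorization in the supremum norm (Anderson, 1985; Jacob and Partington, 2001). Error growth that is logarithmic in the degree is also known in that literature (Boche and Pohl, 2006). We determine which causal parameters this discontinuity reaches in a given graph. The basic construction uses separation of time scales, as in low-gain control (Davison, 1976).

Section 2 gives two examples, and Section 3 defines the models. Section 4 contains the results for general graphs. Section 5 treats fully observed series, including rates and measurement error, and Section 6 treats linear Hawkes processes. Most proofs are in the appendices.

## 2 Time Order and Instruments

**Example 1 (Time order).** Let $\xi$ be standard Gaussian white noise and
$$X_t^1=\xi_t^1,\qquad X_t^2=X_{t-1}^1+\xi_t^2 .$$
Regression on the past recovers this system without knowledge of the graph. A permanent unit increase in $X^1$ raises the mean of $X^2$ by one, and there is no effect in the other direction. The integrated covariance is
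$$C=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
Consider a static model with uncorrelated errors, an effect $x$ of 1 on 2, and an effect $y$ of 2 on 1. It has covariance $C$ when $y=(1-x)/(2-x)$.

Theorem 6 implies the following for every $x<2$ and every $\epsilon>0$. The *same* Gaussian process is generated by a VAR with long-run effects $x$ and $y$, together with a hidden confounder. The confounder explains less than a fraction $\epsilon$ of the variance of any linear combination of the residuals. The VAR is stable, also when either process is held fixed. For $x=0$, process 1 has no long-run effect on process 2, while process 2 has effect $1/2$ on process 1.

**Example 2 (Instrumental process).** Suppose that an observed process $\iota$ has no parents and that its only child is process 1. The long-run effect of 1 on 2 is then $C_{2\iota}/C_{1\iota}$, provided $C_{1\iota}\ne0$ (Mogensen, 2023). A confounder as weak as the one above changes this ratio by $O(\epsilon)$, whatever its dynamics.

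Both effects are identified in the exact model, but only the second is robustly identified.

## 3 Probabilistic Models

We write $\mathbb T$ for the unit circle, $\overline{\mathbb D}$ for the closed unit disc, $L$ for the lag operator, and $\|\cdot\|$ for the operator norm.

### 3.1 Time Series

Let $\mathcal G$ be a directed graph, possibly cyclic, on $V=O\,\dot\cup\,U$, where $|V|=n$. The processes in $O$ are observed. Let $\mathcal A$ be the space of complex $n\times n$ matrices $M$ such that $M_{ji}=0$ unless $i=j$ or $i\to j$. An unknown graph is represented by the *complete* graph, which contains all edges.

Fix a family $\mathcal B$ of nonempty subsets of $V$ that contains $V$ and all singletons. We call $M$ *regular* if $\det M_{BB}\neq0$ for all $B\in\mathcal B$.

**Definition 3 (Model).** A *model of order at most $p$* is a function $G=D^{-1}A$, where $A$ and $D$ are real matrix polynomials of degree at most $p$ such that:

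- $A(0)=I$, and $A(z)$ is a regular element of $\mathcal A$ for all $z\in\overline{\mathbb D}$;
- $D$ is diagonal and invertible on $\overline{\mathbb D}$, and $D(0)$ has positive diagonal.

We say that $G$ is a *VAR model* if $D$ is constant.

The model generates the stationary solution of $A(L)X=D(L)\xi$. The vectors $\xi_t$ are i.i.d., with independent entries of mean zero and variance one. Each equation thus has its own moving-average noise, which is white in a VAR model. Regularity means that each subsystem $B\in\mathcal B$ remains stable when the other processes are set by intervention. If $\mathcal B$ contains all nonempty subsets, every model in this paper is stable under every intervention.

Put $\Sigma(M)=(M^{-1}M^{-*})_{OO}$. The observed spectral density and the integrated covariance are
$$S(z)=\sum_{k\in\mathbb Z}E\big(X^O_{t+k}(X_t^O)^\top\big)z^k=\Sigma(G(z)),\qquad C=S(1)=\Sigma(G(1)).$$

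### 3.2 Normalized Parameters

For $r\in[0,1]$, the minors $\det G_{BB}(r)$, $B\in\mathcal B$, are real and nonzero, and they are positive at $r=0$. Hence $G(r)$ lies in
$$\mathcal P=\{M\in\mathcal A\ \text{real}:\ \det M_{BB}>0\text{ for all }B\in\mathcal B\}.$$
We call $M=G(1)$ the *long-run matrix*. With $\Phi=I-A(1)$, the *normalized parameters* of Mogensen (2023) are
$$\frac{\Phi_{ji}}{1-\Phi_{jj}}=-\frac{M_{ji}}{M_{jj}},\qquad i\ne j.$$
This is the limiting change in the mean of $X^j$ after a permanent unit increase in $X^i$, with the other processes held fixed.

An *effect* is a rational function $\theta(M)$ of the normalized parameters whose denominator does not vanish on $\mathcal P$. The entries of $(I-\Phi_{BB})^{-1}\Phi_{B,V\setminus B}$, for $B\in\mathcal B$, are examples.

### 3.3 Identified Sets

From now on $G$ is the true model, and $M_0=G(1)$. For positive definite matrices, put $d(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|$. Then $d(P,P')<\delta$ means that $e^{-\delta}P\prec P'\prec e^\delta P$.

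**Definition 4 (Robust identification).** A model $\tilde G$ with spectral density $\tilde S$ is *$\delta$-compatible* if $d(\tilde S(z),S(z))<\delta$ for all $z\in\mathbb T$. Let $\mathcal I^p_\delta$ be the set of long-run matrices of $\delta$-compatible models of order at most $p$, and let $\mathcal I_\delta=\bigcup_p\mathcal I_\delta^p$. An effect $\theta$ is *robustly identified* if
$$\sup_{M\in\mathcal I_\delta}|\theta(M)-\theta(M_0)|\to0\quad\text{as }\delta\to0.$$

If $\tilde G$ is $\delta$-compatible, then $S=e^{-\delta}\tilde S+S_N$ with $0\prec S_N\prec2\delta S$. For Gaussian noise, $X^O$ therefore has exactly the law of $e^{-\delta/2}\tilde X^O+N$, where $\tilde X$ follows $\tilde G$ and $N$ is independent of $\tilde X$. The scalar factor does not change any effect. The process $N$ accounts for less than a fraction $2\delta$ of the variance of any linear combination of the observations. When $U=\emptyset$, we may regard $\tilde A(L)N$ as a weak hidden confounder in the structural equations.

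The corresponding sets for the static model are
$$\mathcal F_\delta=\{M\in\mathcal P:d(\Sigma(M),C)<\delta\},\qquad \mathcal F=\{M\in\mathcal P:\Sigma(M)=C\}.$$
They depend on the data only through $C$. Let $\mathcal K_\delta$ and $\mathcal K$ be their connected components containing $M_0$.

## 4 Completeness of the Integrated Covariance

We change the long-run matrix in small steps, each acting on a much slower time scale than the one before. For $0<a<1$, put
$$h_a(z)=\frac{(1-a)z}{1-az}.$$
Then $h_a(0)=0$ and $h_a(1)=1$. On $\overline{\mathbb D}$ we have $|h_a|\le1$ and $|h_a(z)|\le(1-a)/(a|1-z|)$.

**Lemma 5.** Let $G_0$ be a $\delta$-compatible model of order at most $p$, and let $E\in\mathcal A$ be real. Suppose that, for every complex $w$ with $|w|\le1$, the matrix $G_0(1)+wE$ is regular and $d(\Sigma(G_0(1)+wE),C)<\delta$. Then $G_0+h_aE$ is a $\delta$-compatible model of order at most $p+1$ for all $a$ close enough to 1.

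*Proof.* Consider the pairs $(z,w)\in\overline{\mathbb D}^2$ for which $G_0(z)+wE$ is regular and, if $z\in\mathbb T$, satisfies $d(\Sigma(G_0(z)+wE),S(z))<\delta$. They form a relatively open set containing $\overline{\mathbb D}\times\{0\}$ and $\{1\}\times\overline{\mathbb D}$. By compactness and the bounds on $h_a$, this set contains the graph of $h_a$ when $a$ is close to 1. If $G_0=D^{-1}A$, then
$$G_0+h_aE=\big((1-az)D\big)^{-1}\big((1-az)A+(1-a)zDE\big),$$
which has order at most $p+1$. ∎

**Theorem 6 (Completeness).** For every graph, every model $G$, and every $\delta>0$, the set $\mathcal I_\delta$ is a union of connected components of $\mathcal F_\delta$. In particular,
$$\mathcal K\subseteq\mathcal K_\delta\subseteq\mathcal I_\delta\subseteq\mathcal F_\delta .$$
Every point of $\mathcal I_\delta$ is the long-run matrix of a $\delta$-compatible VAR model. For points of $\mathcal K_\delta$, this model can be chosen arbitrarily close to $G$, uniformly on the part of $\overline{\mathbb D}$ outside any given neighbourhood of 1.

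*Proof.* Evaluation at $z=1$ gives $\mathcal I_\delta\subseteq\mathcal F_\delta$.

The set $\mathcal F_\delta$ is open in the space of real matrices in $\mathcal A$, so its components are path connected. Take a path in $\mathcal F_\delta$ that starts at a point of $\mathcal I_\delta$. By compactness, there is an $\epsilon>0$ such that every complex $M\in\mathcal A$ within distance $\epsilon$ of the path is regular and satisfies $d(\Sigma(M),C)<\delta$. Divide the path into finitely many increments of norm less than $\epsilon$, and apply Lemma 5 to each in turn. This shows that the endpoint belongs to $\mathcal I_\delta$.

If we start from $G$, the resulting model is $\tilde G=G+\sum_kh_{a_k}E_k$. The sum is as small as we wish outside a given neighbourhood of 1 when the $a_k$ are close enough to 1.

Finally, let $\tilde G_p$ be the Taylor polynomial of degree $p$ of any compatible model $\tilde G$. The polynomials $\tilde G_p(z)+z(\tilde G(1)-\tilde G_p(1))$ converge to $\tilde G$ uniformly on $\overline{\mathbb D}$. For large $p$ they are $\delta$-compatible VAR models with long-run matrix $\tilde G(1)$. ∎

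Thus a robustly identified effect must be constant on $\mathcal K$.

### 4.1 A Rank Criterion

An effect $\theta$ satisfies the *rank condition* if the Jacobians of $M\mapsto\Sigma(M)$ and $M\mapsto(\Sigma(M),\theta(M))$ have the same generic rank on the real matrices in $\mathcal A$. This condition depends only on the graph, the observed set, and the effect. It is the usual criterion for generic identification up to finitely many values in a static model.

**Theorem 7.** Fix a graph and an effect $\theta$. The following holds for every model $G$, of order $q$ say, whose long-run matrix lies outside a certain proper algebraic subset.

(a) If the rank condition holds, there are a finite set $F$ and a constant $K$ such that, for small $\delta$, every value of $\theta$ on $\mathcal I_\delta$ is within $K\delta$ of $F$. If $\theta$ is a rational function of $\Sigma$, we may take $F=\{\theta(M_0)\}$.

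(b) If the rank condition fails, then $\theta$ is not constant on $\mathcal K$. Moreover, there is a $c>0$ such that $\theta(\mathcal I_\delta^p)$ contains an interval of length
$$c\min\{1,(p-q)\delta\}$$
for all $p>q$ and $0<\delta\le1$.

Instrumental processes fall under (a), and their error is $O(\delta)$ uniformly in the lag order. Under (b), every extra lag adds a multiple of $\delta$ to the lower bound, until it reaches a constant. This is so even if the effect is identified in the exact model.

**Example 8 (One instrument, two treatments).** Take the edges $\iota\to\alpha_k$, $\alpha_k\to\beta$, and $u\to\alpha_k$ for $k=1,2$, together with $u\to\beta$. Let $u$ be hidden, and let the normalized parameters of all these edges be nonzero. In such graphs the dynamics can allow one instrument to identify both treatment effects (Thams et al., 2024).

Now move the vector of treatment effects in the static model, in the direction orthogonal to the vector of first-stage effects. The residuals of $\alpha_1,\alpha_2,\beta$ remain uncorrelated with $\iota$. Their covariance is initially a positive diagonal matrix plus a positive semidefinite rank-one matrix with nonzero entries. Among $3\times3$ symmetric matrices, this form is preserved by small changes. Both treatment effects therefore vary on $\mathcal K$, and neither is robustly identified.

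### 4.2 Non-Gaussian Noise

Definition 4 involves only second moments, so one might hope to restore identification with higher moments. The next theorem shows that no feature of the law does so if the perturbation may depend on the signal. Its notion of closeness is a version of the coupling distance of Gray et al. (1975) that is uniform over frequencies.

**Theorem 9.** Let $X$ be generated by $G$ from i.i.d. noise $\xi$ with any distribution allowed in Section 3.1. For every $M\in\mathcal K$ and $\eta>0$, there are a VAR model $\tilde G$ with $\tilde G(1)=M$ and a stationary coupling of $\xi$ with a process $\tilde\xi$ of the same law, such that $\tilde X=\tilde G(L)^{-1}\tilde\xi$ satisfies
$$\operatorname{Var}\Big(\sum_tc_t^\top(X^O_t-\tilde X_t^O)\Big)\le\eta\operatorname{Var}\Big(\sum_tc_t^\top X^O_t\Big)\tag{1}$$
for every finitely supported sequence of vectors $(c_t)$.

The two systems are models for the same graph, and they have the same noise distribution. Conversely, (1) with $\eta<1$ implies $(1-\sqrt\eta)^2S\preceq\tilde S\preceq(1+\sqrt\eta)^2S$. Hence the effects that are robustly identified in the sense of Definition 4 are also robust to perturbations satisfying (1).

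## 5 Fully Observed Time Series

In this section $U=\emptyset$. The exact model is then always identified from $S$, while
$$\mathcal F=\{QM_0:\ Q\text{ orthogonal}\}\cap\mathcal P.$$
Here we can also determine which components of $\mathcal F_\delta$ matter.

**Theorem 10.** Let $U=\emptyset$. There is a constant $K$, depending on $G$, such that the following holds for all small $\delta$.

(a) $\mathcal K_\delta\subseteq\mathcal I_\delta\subseteq\mathcal K_{K\sqrt\delta}$. Consequently, all normalized parameters are robustly identified if and only if $M_0$ is an isolated point of $\mathcal F$.

(b) $\|M-M_0\|\le Kp\delta$ for all $p\ge1$ and $M\in\mathcal I^p_\delta$.

Part (b) shows that the order $p\delta$ in Theorem 7(b) cannot be improved.

**Corollary 11.** Let $U=\emptyset$, let $\mathcal G$ be complete, and suppose that $M_0$ is triangular in some ordering of $V$. For every ordering of $V$, the set $\mathcal K$ contains a matrix that is triangular in that ordering.

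If the true system is acyclic and its graph is unknown, arbitrarily weak confounding therefore makes every long-run causal order possible.

**Example 12 (A discrete ambiguity).** Let $\mathcal G$ be a directed three-cycle with permutation matrix $\Pi$, and let $G(z)=I+bz\Pi$ with $0<b<1$. Both $M_0=I+b\Pi$ and $bI+\Pi$ belong to $\mathcal F$. Static cycles are known to have such ambiguities (Drton et al., 2011). If $E$ is skew-symmetric and $EM_0\in\mathcal A$, its three free entries satisfy $x_{i-1}=bx_i$ cyclically, so $E=0$. Hence $M_0$ is isolated, and time order robustly selects it. The inclusion $\mathcal I_\delta\subseteq\mathcal F_\delta$ can thus be strict.

### 5.1 Length of Memory

The models constructed in Lemma 5 have few lags, but they have roots very close to one. If the noise is required to be white, slow dynamics must be paid for with lags. Let $\mathcal V^p_\delta$ be the set of long-run matrices of $\delta$-compatible VAR models of order at most $p$. We measure the length of a path $Q(t)$ by $\int\|\dot Q(t)\|\,dt$.

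**Theorem 13.** Let $U=\emptyset$, let $G$ be a VAR model, and let $M=QM_0\in\mathcal F$. Suppose that $\delta\to0$ and $p\to\infty$ with $\delta\log p\to\tau<\infty$.

(a) If a $C^1$ path of orthogonal matrices with $Q(t)M_0\in\mathcal P$ joins $I$ to $Q$ and has length less than $\tau/\pi$, then $\operatorname{dist}(M,\mathcal V^p_\delta)\to0$.

(b) If $\operatorname{dist}(M,\mathcal V^p_\delta)\to0$, then a Lipschitz path of orthogonal matrices with $Q(t)M_0\in\overline{\mathcal P}$ joins $I$ to $Q$ and has length at most $\tau/\pi$.

In Example 1, the reversed system is a rotation of the true one by $\pi/4$. VAR models approach it if $\tau>\pi^2/4$, and they stay away from it if $\tau<\pi^2/4$. With moving-average noise, the number of lags needed is of order $1/\delta$.

### 5.2 Measurement Error

So far, the perturbation could be correlated across coordinates. Independent measurement errors are enough. We call $C$ *irreducible* if no ordering of $V$ makes it block diagonal with more than one block.

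**Theorem 14.** Let $U=\emptyset$, let $\mathcal G$ be complete, let $G=\Theta^{-1/2}A$ be a VAR model, and let $C$ be irreducible. For every $M\in\mathcal K$ and $\delta>0$ there is a decomposition
$$S(z)=\tilde A(z)^{-1}\tilde\Theta\tilde A(z)^{-*}+N(z),\qquad z\in\mathbb T,$$
with the following properties.

- $N$ is a continuous *diagonal* spectral density with $0\preceq N\preceq\delta S$ and $N(1)=0$.
- $\tilde A(z)=I-\sum_{k\ge1}\tilde\Phi_kz^k$ has real, absolutely summable coefficients and is regular on $\overline{\mathbb D}$.
- $\tilde\Theta$ is a constant positive definite matrix with $\|\tilde\Theta-\Theta\|<\delta$.
- $\|\Theta^{-1/2}\tilde A(1)-M\|<\delta$.

For Gaussian noise, $X$ thus has exactly the law of an infinite-order VAR observed with small, mutually independent errors. That VAR has the same integrated covariance as $X$, and its long-run effects are arbitrarily close to those of $M$. Its innovations may have a small contemporaneous correlation. Such correlation does not by itself affect the identification of lag coefficients.

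## 6 Linear Hawkes Processes

Consider a fully observed stationary linear Hawkes process with a nonnegative, integrable kernel matrix $\phi$. Put $\hat\phi(s)=\int_0^\infty e^{-st}\phi(t)\,dt$, and assume that $\Phi=\hat\phi(0)$ has spectral radius less than one. Let $\Theta$ be the diagonal matrix of mean intensities, which we assume to be positive. Up to a constant factor, the spectral density is (Hawkes, 1971)
$$S(\omega)=G(i\omega)^{-1}G(i\omega)^{-*},\qquad G(s)=\Theta^{-1/2}(I-\hat\phi(s)).$$
The integrated covariance has the same form as for time series, and Mogensen (2023) treats the two model classes in parallel. Their robustness properties differ.

**Theorem 15.** Let $\tilde\phi$ be another nonnegative, integrable kernel matrix whose integral $\tilde\Phi$ has spectral radius less than one. Let $\tilde\Theta$ be any positive diagonal matrix, and define $\tilde S$ as above. If $d(\tilde S(\omega),S(\omega))<\delta\le1$ for all $\omega$, then for all $0<s_0\le s_1$,
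$$\|\tilde\Phi-\Phi\|\le K\Big(\delta+\delta\log\frac{s_1}{s_0}+\|\hat\phi(0)-\hat\phi(s_0)\|+\|\hat\phi(s_1)\|\Big),$$
where $K$ depends only on $\Phi$ and $\Theta$.

With $s_0=\delta$ and $s_1=1/\delta$, the bound tends to zero. It is $O(\delta\log(1/\delta))$ if $\phi$ is bounded and has a finite first moment. No restriction is placed on the graph or on the memory of $\tilde\phi$. The reason is that the rotations used in Section 5 require changes of both signs, which nonnegative kernels cannot produce.

## 7 Conclusion

For linear time series of unrestricted order, the integrated covariance captures the robust information about long-run effects, apart from a choice among connected components. Instrumental processes and other static identification arguments therefore provide a protection that time order does not.

The scope of this conclusion should be kept in mind. It concerns sums over all lags, and the alternative models have slow dynamics. A credible bound on the order or the memory limits the damage, by the amounts given in Theorems 10 and 13 for fully observed series. Sign restrictions can remove it, as Theorem 15 shows.

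Two questions remain open. With hidden processes, we have not determined which components other than $\mathcal K_\delta$ belong to $\mathcal I_\delta$. We also make no claim about non-Gaussian models whose perturbation is required to be independent of the signal.

## Appendix A. Coupling

A unitary filter preserves the law of standard Gaussian white noise. The next lemma shows that this is approximately true for any i.i.d. noise if the filter acts only at very low frequencies.

**Lemma 16.** Let $(\xi_t)$ be i.i.d. in $\mathbb R^n$ with mean zero and covariance $I$, and let $\epsilon>0$. There is an arc $J=\{e^{i\omega}:|\omega|\le\omega_0\}$, $\omega_0>0$, with the following property. Let $Q$ be a measurable, unitary-valued function on $\mathbb T$ with $Q(\bar z)=\overline{Q(z)}$ almost everywhere and $Q=I$ outside $J$. Then there is a stationary coupling of $\xi$ with a copy $\tilde\xi$ such that $\tilde\xi-Q(L)\xi$ has spectral density at most $2\epsilon I$.

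*Proof.* It suffices to make the cross-spectral density satisfy $\|S_{\tilde\xi\xi}-Q\|\le\epsilon$ almost everywhere. Indeed, the spectral density in question is $2I-S_{\tilde\xi\xi}Q^*-QS_{\tilde\xi\xi}^*$.

*Blocks.* Let $Y=m^{-1/2}\sum_{t=1}^m\xi_t$. The central limit theorem and the equality of second moments give convergence in quadratic Wasserstein distance. We may therefore fix $m$ and couple $Y$ with a standard Gaussian vector $Z$ so that $b=E(YZ^\top)$ satisfies $\|b-I\|\le\min\{1,\epsilon/12\}$.

Take $Z$ conditionally independent of $(\xi_1,\dots,\xi_m)$ given $Y$. Exchangeability gives $E(\xi_tZ^\top)=m^{-1/2}b$. Represent the block $(\xi_1,\dots,\xi_m)\in\mathbb R^{mn}$ as $F(Z,\gamma)$, where $\gamma$ is uniform and independent of $Z$. Write
$$F(Z,\gamma)=\mathbf bZ+R(Z,\gamma),$$
where $\mathbf b$ stacks $m$ copies of $m^{-1/2}b$. Then $R$ is centred, is uncorrelated with $Z$, and has covariance $I-\mathbf b\mathbf b^\top$.

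*Construction.* Let $\omega_0<\pi/m$. Define $Q_m(e^{i\omega})=Q(e^{i\omega/m})$ for $|\omega|<\pi$, and let $q_k$ be its Fourier coefficients, which are real. Take i.i.d. pairs $(Z_k,\gamma_k)$, and set $\tilde Z=Q_m(L)Z$. Since $Q_m$ is unitary, $\tilde Z$ is again an i.i.d. standard Gaussian sequence independent of $(\gamma_k)$.

Concatenate the blocks $F(Z_k,\gamma_k)$, and separately the blocks $F(\tilde Z_k,\gamma_k)$. Shift both sequences by the same independent uniform element of $\{1,\dots,m\}$. This gives a stationary coupling of two copies of $\xi$.

*Covariances.* Below, $o(1)$ refers to $\omega_0\to0$ and is uniform in $Q$. Parseval's identity gives
$$\|q_0-I\|^2+\sum_{k\ne0}\|q_k\|^2\le4nm\omega_0/\pi=o(1).$$
By Gaussian regression, the cross terms between the linear part and $R$ vanish. The block cross-covariances are therefore
$$\Gamma_k=\mathbf bq_k\mathbf b^\top+E\big(R(\tilde Z_k,\gamma_k)R(Z_0,\gamma_0)^\top\big).$$

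For $k\neq0$, we may average each factor $R$ over its uniform variable. The resulting function has covariance at most $I$ and no Hermite components of degree zero or one. Mehler's formula, applied in the singular vectors of $q_k$, bounds the norm of the last term by $\|q_k\|^2$.

For $k=0$, we have $E\|\tilde Z_0-Z_0\|^2=o(1)$, and the pairs $(\tilde Z_0,\gamma_0)$ and $(Z_0,\gamma_0)$ have the same law. Approximating $R$ in $L^2$ by bounded Lipschitz functions shows that the last term is $I-\mathbf b\mathbf b^\top+o(1)$. Hence, uniformly almost everywhere,
$$\Gamma(z):=\sum_k\Gamma_kz^k=I+\mathbf b(Q_m(z)-I)\mathbf b^\top+o(1).$$

After the random shift, $S_{\tilde\xi\xi}(z)=e(z)\Gamma(z^m)e(z)^*$, where $e(z)=m^{-1/2}(zI,\dots,z^mI)$. Thus
$$S_{\tilde\xi\xi}(z)=I+f(z)\,b\,(Q_m(z^m)-I)\,b^\top+o(1),\qquad f(z)=\Big|\frac1m\sum_{j=1}^mz^j\Big|^2 .$$
On $J$ we have $Q_m(z^m)=Q(z)$ and $f=1+o(1)$. On the rotations of $J$ by the other $m$th roots of unity, $f=o(1)$. Everywhere else, $Q_m(z^m)=I$. Since $\|b(Q-I)b^\top-(Q-I)\|\le\epsilon/2$, the claim follows for small $\omega_0$. ∎

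*Proof of Theorem 9.* Fix $\epsilon\in(0,1)$, and take $J$ from Lemma 16. Put
$$P=S^{-1/2}(G^{-1})_{OV},\qquad\tilde P=S^{-1/2}(\tilde G^{-1})_{OV}.$$
By Theorem 6, we can choose an $\epsilon$-compatible VAR model $\tilde G$ with $\tilde G(1)=M$ and $\|\tilde P-P\|\le\epsilon$ on $\mathbb T\setminus J$.

The rows of $P$ are orthonormal, and so are the rows of $P_1=(\tilde P\tilde P^*)^{-1/2}\tilde P$. Compatibility gives $\|P_1-\tilde P\|\le\epsilon$. On the upper half of $J$, complete both sets of rows measurably to unitary matrices by the Gram–Schmidt procedure. This yields a unitary $Q$ with $P_1Q=P$. Extend $Q$ to the lower half by conjugation, and set $Q=I$ outside $J$. Then $\|\tilde PQ-P\|\le\epsilon$ almost everywhere.

With $\tilde\xi$ from Lemma 16,
$$S^{-1/2}(L)(\tilde X^O-X^O)=\tilde P(L)\big(\tilde\xi-Q(L)\xi\big)+(\tilde PQ-P)(L)\xi .$$
The right-hand side has spectral density at most $2(2\epsilon e^\epsilon+\epsilon^2)I\preceq13\epsilon I$. Taking $13\epsilon\le\eta$ gives (1). ∎

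## Appendix B. Measurement Error

As the frequency decreases, we let the error variances trace small closed loops. Each loop leaves the integrated covariance unchanged and rotates the long-run matrix. The rotation is the holonomy of the affine-invariant metric on positive definite matrices, but we compute it directly.

For a matrix Fourier series, put $\|F\|_1=\sum_k\|F_k\|$. Call $A_0=I-\sum_{k\ge1}\Phi_kz^k$ *admissible* if its coefficients are real, $\|A_0\|_1<\infty$, and it is regular on $\overline{\mathbb D}$.

**Lemma 17.** Let $S_0=A_0^{-1}\Theta_0A_0^{-*}$, where $A_0$ is admissible and $\Theta_0$ is real and positive definite. Let $C_0=S_0(1)$, let $C_1$ be real and positive definite, and put
$$T=(C_1C_0^{-1})^{1/2},\qquad T_w=I+w(T-I).$$
Suppose that $\|T-I\|<1$ and that $A_0(1)T_w^{-1}$ is regular for all $|w|\le1$. Then, for $a$ close to 1,
$$S_a:=S_0+|h_a|^2(C_1-C_0)=A_a^{-1}\Theta_aA_a^{-*}$$
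with $A_a$ admissible. As $a\to1$, we have $\Theta_a\to\Theta_0$ and $A_a(1)\to A_0(1)T^{-1}$.

*Proof.* Write $h=h_a$, and let $o(1)$ refer to $\|\cdot\|_1$. We have $\|h\|_1=1$ and $\|(1-z)h\|_1=2(1-a)$. By dominated convergence, $hF$ and $\bar hF$ are $o(1)$ whenever $\|F\|_1<\infty$ and $F(1)=0$. By Wiener's lemma, this applies to $F=S_0-C_0$. A direct calculation also gives
$$h+\bar h-2|h|^2=-\frac{|(1-z)h|^2}{1-a}=o(1).$$

The matrix $TC_0$ is symmetric, and $TC_0T^\top=C_1$. Therefore
$$T_hC_0T_h^*=C_0+|h|^2(C_1-C_0)+o(1),$$
and so $S_a=T_hS_0T_h^*+o(1)$. Since $\|T_h^{-1}\|_1\le(1-\|T-I\|)^{-1}$, the function $B_a=A_0T_h^{-1}$ satisfies $B_aS_aB_a^*=\Theta_0+o(1)$.

Consider the map $(Y,\Theta')\mapsto(I+Y)\Theta'(I+Y)^*$, where $Y=\sum_{k\ge1}Y_kz^k$ has real, absolutely summable coefficients and $\Theta'$ is real and symmetric. Its derivative at $(0,\Theta_0)$ is $(Y,E)\mapsto Y\Theta_0+E+\Theta_0Y^*$. This is an isomorphism onto the Hermitian-valued series with real, absolutely summable coefficients. The inverse function theorem gives
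$$B_aS_aB_a^*=(I+Y_a)\Theta_a(I+Y_a)^*,\qquad \|Y_a\|_1\to0,\quad\Theta_a\to\Theta_0.$$

Put $A_a=(I+Y_a)^{-1}B_a$. As in Lemma 5, the values of $B_a$ on $\overline{\mathbb D}$ eventually lie in a fixed compact set of regular matrices. Hence $A_a$ is admissible for $a$ close to 1. Finally, $h(1)=1$ gives the limit of $A_a(1)$. ∎

*Proof of Theorem 14.* We may assume $n\ge2$.

*One loop.* For $i\ne j$ and small $t>0$, consider the steps
$$C\ \to\ C-te_ie_i^\top\ \to\ C-te_je_j^\top\ \to\ C.$$
Let $T_1,T_2,T_3$ be the corresponding matrices in Lemma 17, and put $H=M_0T_3T_2T_1M_0^{-1}$. In the limit described by the lemma, these steps replace a long-run matrix $QM_0$ by $QH^{-1}M_0$.

Let $v_i=M_0e_i$ and $P_i=v_iv_i^\top$. Since $M_0CM_0^\top=I$, the matrix $H$ is orthogonal, and
$$H=(I-tP_j)^{-1/2}\big((I-tP_j)(I-tP_i)^{-1}\big)^{1/2}(I-tP_i)^{1/2}.$$
Expanding to second order gives
$$H=I+\frac{t^2}{8}(P_iP_j-P_jP_i)+O(t^3)=I+\frac{t^2}8(C^{-1})_{ij}\,v_i\wedge v_j+O(t^3),$$
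where $v\wedge w=vw^\top-wv^\top$.

The matrix $H$ fixes the orthogonal complement of $\operatorname{span}(v_i,v_j)$, so it is a rotation of this plane. If $(C^{-1})_{ij}\ne0$, its angle is nonzero for small $t$, is continuous in $t$, and tends to zero with $t$. Reversing the loop gives $H^{-1}$. Every sufficiently small rotation of this plane is therefore produced by a small loop.

*Generating all rotations.* As $C$ is irreducible, the graph of nonzero off-diagonal entries of $C^{-1}$ is connected. The matrices $v_i\wedge v_j$ on its edges generate the Lie algebra of all skew-symmetric matrices. To see this, grow a spanning tree one vertex at a time. Suppose that the algebra contains $\mathcal Y\wedge\mathcal Y$, where $\mathcal Y$ is spanned by the vectors of the current tree and $\dim\mathcal Y\ge2$. Attach $j$ to a tree vertex $i$, and let $w\neq0$ be the component of $v_j$ orthogonal to $\mathcal Y$. The algebra contains $v_i\wedge w$. Brackets with $\mathcal Y\wedge\mathcal Y$ then give all of $\mathcal Y\wedge w$.

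Chow's theorem (Chow, 1939) states that, if a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of their flows. We apply it to $\{Q\in SO(n):QM_0\in\mathcal K\}$, which is open because $\mathcal G$ is complete. It gives a path from $M_0$ to $M$ in $\mathcal K$ that consists of arcs $Q\exp(s\,v_i\wedge v_j)M_0$, with $(C^{-1})_{ij}\neq0$.

*Assembling the error.* Cut this path into short arcs, and realize each arc by a loop. This gives covariances $C-N_k$, $0\le k\le m$, where $N_0=N_m=0$ and each $N_k$ is diagonal with $0\preceq N_k\preceq\epsilon I$. We may take $\epsilon$ as small as we wish.

Apply Lemma 17 successively, with $a_1<\dots<a_m$ close enough to 1. Its hypotheses hold because all the matrices $\Theta^{-1/2}A_0(1)T_w^{-1}$ stay close to a compact path in $\mathcal P$. We obtain $\tilde A$ and $\tilde\Theta$ with the required properties, and
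$$N=\sum_{k=1}^m|h_{a_k}|^2(N_k-N_{k-1})=\sum_{k=1}^{m-1}\big(|h_{a_k}|^2-|h_{a_{k+1}}|^2\big)N_k .$$
On $\mathbb T$,
$$|h_a|^2=\frac{(1-a)^2}{(1-a)^2+a|1-z|^2},$$
which is nonincreasing in $a$. Thus $N$ is diagonal, $0\preceq N\preceq\epsilon I$, and $N(1)=0$. Choose $\epsilon$ so that $\epsilon I\preceq\delta S$ on $\mathbb T$. ∎

## Appendix C. Remaining Proofs

*Proof of Theorem 7.* (a) In characteristic zero, the generic rank of the Jacobian of a family of rational functions equals the transcendence degree of the field they generate. Hence $\theta$ is algebraic over the field generated by the entries of $\Sigma$. Clearing denominators in its minimal polynomial gives an identity $P(\Sigma(M),\theta(M))=0$ on $\mathcal P$.

The leading coefficient and the discriminant of $P(\Sigma(M),\cdot)$ are nonzero rational functions of $M$. We exclude their zeros. Then $P(C,\cdot)$ has full degree and simple roots, and the roots of $P(C',\cdot)$ are Lipschitz functions of $C'$ near $C$. For $M\in\mathcal I_\delta$ we have $\|\Sigma(M)-C\|=O(\delta)$. The claim follows with $F$ equal to the set of real roots of $P(C,\cdot)$. If $\theta$ is rational in $\Sigma$, there is only one root.

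(b) Exclude the points at which either Jacobian has less than its generic rank. By the constant rank theorem, $\mathcal F$ is a manifold near $M_0$, and $\theta$ has a nonzero derivative along it. There is thus a smooth curve $M(t)\in\mathcal F$, $0\le t\le t_0$, with $M(0)=M_0$ and $\theta(M(t))=\theta(M_0)+t$.

By compactness and smoothness, there is a $c_1>0$ such that, for all $\delta\le1$, every complex $M\in\mathcal A$ within $c_1\delta$ of the curve is regular and satisfies $d(\Sigma(M),C)<\delta$. Lemma 5 therefore allows steps of length up to $c_2\delta$ in $t$, for some $c_2>0$, at the cost of one lag each. In $p-q$ steps we reach every $t\le\min\{t_0,c_2(p-q)\delta\}$. ∎

**The comparison function.** Let $U=\emptyset$ and $\delta\le1$. For a model $\tilde G$, put $W=\tilde GG^{-1}$. Compatibility says that the singular values of $W$ lie in $(e^{-\delta/2},e^{\delta/2})$ on $\mathbb T$. The maximum principle, applied to $W$ and $W^{-1}$, extends this to $\overline{\mathbb D}$. As $W(0)$ is diagonal and positive,
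$$\|W-W^{-*}\|\le2\delta,\qquad\|W(0)-I\|\le\delta.\tag{2}$$
For $r\in[0,1)$, put $W_r(\zeta)=W((\zeta+r)/(1+r\zeta))$, and let $\langle\cdot\rangle$ denote the average over $\zeta\in\mathbb T$. The function $W_r^{-*}$ has no Fourier coefficients of positive index. Hence
$$(1-r^2)W'(r)=\big\langle\bar\zeta\,(W_r-W_r^{-*})\big\rangle,\qquad\|W'(r)\|\le\frac{2\delta}{1-r^2}.\tag{3}$$

*Proof of Theorem 10.* (a) Let $\tilde G$ be $\delta$-compatible, and let $r_0=1-\sqrt\delta$. For $r\in[r_0,1]$, we have $\tilde G(r)\in\mathcal P$ and $\tilde G(r)=W(r)(M_0+O(\sqrt\delta))$. The singular values of $W(r)$ are $1+O(\delta)$, so this path lies in $\mathcal F_{K\sqrt\delta}$ for a suitable $K$. By (2) and (3), $\tilde G(r_0)=M_0+O(\sqrt\delta)$. After increasing $K$, the segment from $M_0$ to $\tilde G(r_0)$ also lies in $\mathcal F_{K\sqrt\delta}$. Thus $\tilde G(1)\in\mathcal K_{K\sqrt\delta}$. The other inclusion is in Theorem 6.

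If $M_0$ is isolated in $\mathcal F$, then $d(\Sigma(M),C)$ has a positive minimum on each small sphere around $M_0$. The sets $\mathcal K_\delta$ therefore shrink to $M_0$.

If $M_0$ is not isolated, then $\mathcal K$ contains another point, because semialgebraic sets are locally connected. That point has different normalized parameters, since $MCM^\top=I$ determines the scale of each row.

(b) We use a Hankel operator argument of the kind in Boyd and Doyle (1987). Let $G$ have order $q$. Each row $w=\sum_kw_kz^k$ of
$$W=\tilde D^{-1}\tilde A\operatorname{adj}(A)D/\det A$$
is a polynomial vector divided by a scalar polynomial, both of degree at most $m=p+nq$. The coefficients $w_k$, $k>m$, satisfy a linear recursion of order $m$. Hence the Hankel operator $H=(w_{i+j+1})_{i,j\ge0}$ has rank at most $m$.

The positive Fourier coefficients of $W$ agree with those of $W-W^{-*}$. So $H$ is a compression of multiplication by a row of $W-W^{-*}$, and $\|H\|\le2\delta$ by (2). Its trace norm is therefore at most $2m\delta$. The sum of the norms of the blocks along one diagonal is bounded by the trace norm. Using the main diagonal and an adjacent one gives $\sum_{k\ge1}\|w_k\|\le4m\delta$. Thus
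$$\|W(1)-I\|\le(4m\sqrt n+1)\delta,$$
and $M-M_0=(W(1)-I)M_0$ completes the proof. ∎

*Proof of Corollary 11.* It suffices to exchange two adjacent nodes in the ordering. Let their diagonal block be $\left(\begin{smallmatrix}a&0\\b&c\end{smallmatrix}\right)$, where $a,c>0$. Multiply the two rows by
$$\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix},$$
with $\varphi$ running from $0$ to $\arctan(b/a)$. The block keeps its determinant, and its diagonal entries $a\cos\varphi+b\sin\varphi$ and $c\cos\varphi$ stay positive. The whole matrix remains block triangular, so all its principal minors stay positive. At the end, the lower left entry of the block is zero. ∎

*Proof of Theorem 13.* (a) Reparametrize the path on $[0,1]$ so that $\dot Q$ is continuous, vanishes at both ends, and satisfies $\|\dot Q\|\le\ell<\tau/\pi$. Extend $Q(t)$ by constants to $\mathbb R$. Define $\Lambda$ by $\Lambda^3e^\Lambda=p$, so that $\delta\Lambda\to\tau$. Put $T(t)=\Lambda^2e^{\Lambda t}$ and
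$$Y(z)=\int_0^1\frac{\dot Q(t)}{1+(1-z)T(t)}\,dt,\qquad\tilde G(z)=G(z)+zY(z)M_0 .$$
Then $\tilde G$ takes values in $\mathcal A$, $\tilde G(0)=G(0)$, and $\tilde G(1)=M$. On $\overline{\mathbb D}$ we have $|1-z|\,\|Y(z)\|\le\ell\Lambda^{-2}$. Therefore $W=\tilde GG^{-1}=I+Y+O(\Lambda^{-2})$.

For $z\neq1$, write $(1-z)\Lambda^2=e^{-\Lambda s+i\psi}$, where $s$ is real and $|\psi|\le\pi/2$. The function
$$g(v)=\frac1{1+e^{v+i\psi}}-1_{\{v<0\}}$$
satisfies $|g(v)|\le e^{-|v|}$ and $\int_{\mathbb R}g=-i\psi$. Substitute $v=\Lambda(t-s)$ and use the uniform continuity of $\dot Q$. Uniformly in $z$,
$$W(z)=Q(s)-\frac{i\psi}\Lambda\dot Q(s)+o(\Lambda^{-1}),\qquad\|WW^*-I\|\le\frac{\pi\ell+o(1)}\Lambda .$$
As $\pi\ell<\tau$, the compatibility inequalities hold with a margin of order $1/\Lambda$.

If $s\le0$, then $\tilde G(z)=G(z)+O(1/\Lambda)$. If $s>0$, then $\tilde G(z)=Q(s)M_0+O(1/\Lambda)$. In both cases $\tilde G(z)$ lies in a fixed compact set of regular matrices for large $\Lambda$.

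Finally, the Taylor coefficients of $z/(1+(1-z)T)$ are nonnegative. Those of degree greater than $p$ sum to $(T/(1+T))^p$, which is at most $e^{-\Lambda/2}$ for $T\le\Lambda^2e^\Lambda$. Truncating $\tilde G$ at degree $p$ therefore gives a $\delta$-compatible VAR model whose long-run matrix tends to $M$.

(b) Take $\delta$-compatible VAR models $\tilde G$ of order at most $p$ with $\tilde G(1)\to M$. We first sharpen (3). The mean of $W_r^{-*}$ is $W(r)^{-\top}$. In the Frobenius norm,
$$\big\langle\|W_r^{-*}-W(r)^{-\top}\|_F^2\big\rangle=\big\langle\|W_r^{-1}\|_F^2\big\rangle-\|W(r)^{-1}\|_F^2=O(\delta).$$
Since $W_r-W_r^{-*}=(W_rW_r^*-I)W_r^{-*}$, equation (3) gives
$$(1-r^2)W'(r)W(r)^\top=\big\langle\bar\zeta\,(W_rW_r^*-I)\big\rangle+O(\delta^{3/2}).$$
For a complex unit vector $v$, the function $v^*(W_rW_r^*-I)v$ is real and bounded in absolute value by $e^\delta-1$. Its first Fourier coefficient thus has modulus at most $(2/\pi)(e^\delta-1)$.

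Change variables to $t=\frac\delta2\log\frac{1+r}{1-r}$. Then
$$\|\dot W\|\le2,\qquad|v^*\dot WW^\top v|\le\frac2\pi+o(1).$$
Stop at $r_1=1-\delta/p$, where $t\to\tau/2$. The polynomials $\tilde G=WG$ are uniformly bounded on $\overline{\mathbb D}$. Bernstein's inequality $\|\tilde G'\|_\infty\le p\|\tilde G\|_\infty$ gives $\tilde G(r_1)-\tilde G(1)=O(\delta)$.

By the Arzelà–Ascoli theorem, a subsequence of these paths converges to a Lipschitz path $Q(t)$, $0\le t\le\tau/2$, of orthogonal matrices joining $I$ to $Q$. For fixed $t>0$ we have $r\to1$, so $Q(t)M_0$ is a limit of matrices $\tilde G(r)\in\mathcal P$. The derivatives converge weakly, and hence $|v^*\dot QQ^\top v|\le2/\pi$ for almost every $t$ and all unit $v$. The matrix $\dot QQ^\top$ is skew-symmetric, so this bounds its norm. The length is at most $(2/\pi)(\tau/2)=\tau/\pi$. ∎

*Proof of Theorem 15.* The function $W=\tilde GG^{-1}$ and its inverse are analytic in the right half-plane. They are continuous on its closure, including at infinity. As before, the singular values of $W$ lie in $[e^{-\delta/2},e^{\delta/2}]$ throughout. Applying the argument for (3) to $\zeta\mapsto W(s(1+\zeta)/(1-\zeta))$ gives $\|W'(s)\|\le\delta/s$ for $s>0$. Hence
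$$\|W(s_1)-W(s_0)\|\le\delta\log(s_1/s_0).\tag{4}$$

Now let $0\le s<s'\le\infty$, and put
$$R=\tilde G(s')\tilde G(s)^{-1},\qquad\epsilon=\|\hat\phi(s)-\hat\phi(s')\|.$$
The matrices $\tilde G(s')-\tilde G(s)$, $\tilde G(s)^{-1}$, and $\tilde G(s')^{-1}$ are entrywise nonnegative. Therefore $R\ge I$ and $R^{-1}\le I$ entrywise, so
$$0\le R-I\le R-R^{-\top}.$$
The operator norm is monotone on nonnegative matrices, which gives $\|R-I\|\le\|R-R^{-\top}\|$.

On the other hand, $R=W(s')G(s')G(s)^{-1}W(s)^{-1}$. Thus $R$ and $R^{-1}$ both have norm at most $1+O(\delta+\epsilon)$, with constants depending only on $\Phi$ and $\Theta$. It follows that $\|R-R^{-\top}\|=O(\delta+\epsilon)$, and hence
$$\|W(s')-W(s)\|=O(\delta+\epsilon).$$

Apply this to $(s,s')=(0,s_0)$ and to $(s,s')=(s_1,\infty)$, and add (4). This bounds $\|W(0)-W(\infty)\|$ by a constant times the expression in the theorem. The result follows from
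$$I-\tilde\Phi=\tilde G(\infty)^{-1}\tilde G(0)=\Theta^{1/2}W(\infty)^{-1}W(0)\Theta^{-1/2}(I-\Phi).\qquad∎$$
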